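# A DOUBLY EXPONENTIAL LOWER BOUND FOR AN ACTIVE SET SOLVER ON SMOOTH STATE-CONSTRAINED $H_\infty$ OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the worst case of the active set solver of Jiang, Zhang, Yuan and Teo for constrained $H_\infty$ min-max control. We construct one time-invariant plant, with identity weights and a disturbance on every state coordinate, which satisfies the standing assumptions of the solver for every horizon $N$ with the same attenuation level. Its optimal control laws and the gradients of its value functions are Lipschitz, uniformly in $N$. Nevertheless, on a fixed open set of states, the cold-started solver needs at least $2^{2^{N-1}}$ iterations in exact arithmetic, and none of them is degenerate. For runs that do not revisit an active set, doubly exponential growth is the worst possible. In the algebraic computation tree model, the first line search alone needs at least $2^{N-1}$ comparisons in the worst case, whatever is computed off-line. The construction rounds the corners of a polygon recursively, in such a way that the corners never produce kinks in the cost.

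*2020 Mathematics Subject Classification.* Primary: 93B45, 93B36; Secondary: 90C31, 68Q17.

*Key words and phrases.* Min-max control, active set method, state constraints, lower bounds.

## 1. Introduction.

Closed-loop min-max control of constrained linear systems is expensive, because the scenario tree grows exponentially with the horizon $N$ [12]. The $H_\infty$ formulation of [10] offers a way around the tree. If each stage is strictly convex in the control and strictly concave in the disturbance, then the optimality conditions involve one trajectory only. Buerger, Cannon and Kouvaritakis exploited this by combining Riccati recursions with a line search in the state space, first for input constraints [3] and then for state constraints [4]. Jiang, Zhang, Yuan and Teo [8] extended the treatment of degenerate active sets and reported $O(N)$ operations per iteration. They gave no growth rate for the number of iterations, and they regarded the cost of the line search as negligible. The difficulty emphasized in [8] is degeneracy, with the attendant loss of differentiability of the value function. It is therefore natural to ask how efficient the solver is when this difficulty does not arise.

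Exponentially long solution paths are known for parametric linear programs [11] and quadratic programs [7]. An exponential lower bound for the active set method in convex maximization, valid for all pivot rules, is proved in [1]. These bounds are singly exponential in the size of the program, as they must be, since $O(N)$ inequalities admit only $2^{O(N)}$ active sets. Doubly exponential growth is known in quantifier elimination [5, 14], but those constructions use disjunctions and describe non-convex sets. Here all constraints are convex and time-invariant, and the terminal set is invariant. Moreover, if the disturbance acts in every direction, then one kink of a value function inside the reachable set destroys concavity for every attenuation level. We know of no published doubly exponential lower bound for this class.

Our contributions are the following. First, we construct a fixed plant with $B^w=I$ whose robust feasible sets have doubly exponentially many facets, although its value functions have uniformly Lipschitz gradients. The three standing assumptions of [8] hold for every horizon with one $\gamma$ (Theorem 3.3).

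Second, we show that the cold-started solver takes at least $2^{2^{N-1}}$ iterations on an open set of states of this plant, all with degeneracy degree zero (Theorem 4.1). Hence no improvement in the handling of degeneracy can lower this count. For every fixed plant, a run that does not revisit an active set has at most $2^{2^{O(N)}}$ iterations (Theorem 4.3).

Finally, we show that the $O(N)$ estimate cannot be extended to a complete iteration. An algebraic computation tree for the first line search, or for the control law itself, needs $2^{N-1}$ comparisons in the worst case (Theorem 4.2). All our lower bounds concern exact solution.

Several ingredients are borrowed. Using a universal quantifier to make one copy of a formula serve several times goes back to [13] and underlies [5, 14]. Repeated corner cutting is due to de Rham [6], and short recursive descriptions of polygons with many edges appear in [2]. Identity weights are used to realize a projection as a control law in [9]. The new ingredient is a doubling step whose optimal cost remains smooth (Lemmas 3.1 and 3.2).

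Section 2 recalls the problem and the solver, and Section 3 constructs the plant. The complexity bounds are proved in Section 4 and evaluated for short horizons in Section 5. Section 6 concludes.

## 2. Problem formulation.

We write $\mathbf 1$ for a vector of ones, $\vee$ for the componentwise maximum and $a_+\triangleq a\vee0$. Vector inequalities are componentwise. The norm $\|\cdot\|$ is Euclidean, $\|x\|_P^2\triangleq x^TPx$, and $\Pi_C$ is the Euclidean projection onto $C$.

Consider the system
$$x^+=\hat x+B^ww,\qquad \hat x=Ax+B^uu. \tag{1}$$
Let $\mathcal X,\mathcal U,\mathcal W$ and $\mathcal X_f\subseteq\mathcal X$ be polytopes with the origin in their interiors. Starting from $\mathcal X_N\triangleq\mathcal X_f$ and $J_N^*(x)\triangleq\frac12\|x\|_P^2$, the problem of [8] is, for $t=N-1,\dots,0$,
$$J_t(x,u)\triangleq\max_{w\in\mathcal W}\Big\{\tfrac12\big(\|x\|_Q^2+\|u\|_R^2-\gamma^2\|w\|^2\big)+J_{t+1}^*(\hat x+B^ww)\Big\}, \tag{2a}$$
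$$J_t^*(x)\triangleq\min\{J_t(x,u):u\in\mathcal U,\ \hat x\in\mathcal X_{t+1}\ominus B^w\mathcal W\}. \tag{2b}$$
Here $\ominus$ is the Pontryagin difference, $\mathcal X_t$ is the set of $x\in\mathcal X$ for which (2b) is feasible, and $u_t^*(x)$ is the minimizer. The standing assumptions are as follows.

**Assumption 1.** At every stage, on the feasible set, the expression maximized in (2a) is strictly convex in $u$ and strictly concave in $w$.

**Assumption 2.** $(A,B^u)$ is stabilizable, $(Q^{1/2},A)$ is detectable, and $(Q^{1/2},A,B^u)$ has no zero of modulus one. The unconstrained infinite-horizon problem has value $\frac12\|x\|_P^2$. Its optimal laws are denoted by $u^f$ and $w^f$.

**Assumption 3.** Each $x\in\mathcal X_f$ satisfies $u^f(x)\in\mathcal U$, $w^f(x,u^f(x))\in\mathcal W$ and $Ax+B^uu^f(x)\in\mathcal X_f\ominus B^w\mathcal W$.

The solver uses descriptions
$$\mathcal X_{t+1}\ominus B^w\mathcal W=\{\hat x:E_t\hat x\le e_t\}. \tag{3}$$
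We obtain them by shifting the facet inequalities of $\mathcal X_{t+1}$ and deleting redundant rows.

An *active set* $\mathcal A$ selects, at each stage, some inequalities of $\mathcal U$, of $\mathcal W$ and of (3). Its *degeneracy degree* is the row rank deficiency of the selected constraints together with the dynamics, for a fixed initial state. Its *critical region* $\mathcal X(\mathcal A)$ consists of the initial states whose optimal trajectory meets the selected constraints with equality and satisfies the Karush-Kuhn-Tucker (KKT) conditions with zero multipliers on all other inequalities.

Given a measured state $x$, the solver [8, Algorithm 1] moves along the segment from a starting state $x^{(0)}$ to $x$. A cold start uses $x^{(0)}=0$ and $\mathcal A^{(0)}=\emptyset$. A warm start uses the previous measured state and its active set. A non-degenerate iteration performs a Riccati recursion and the line search
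$$\alpha^{(i)}\triangleq\max\{\alpha\le1:x^{(i)}+\alpha(x-x^{(i)})\in\mathcal X(\mathcal A^{(i)})\}, \tag{4}$$
advances by this step, and updates the active set. A degenerate iteration replaces the active set by a non-degenerate one without moving. Thus the critical regions visited by a completed run cover the segment.

## 3. Construction procedure.

### 3.1. Corner rounding.

For $v=(v_1,v_2)\in\mathbb R^2$ put $\bar v\triangleq(v_2,v_1)$. For $h\in\mathbb R$ define
$$\varphi(v,h)\triangleq\max\Big\{v_1+h_+,\ \frac{v_1+2v_2}{3}+3h_+,\ v_2\Big\},\qquad
\Phi(v,h)\triangleq\Big(\varphi(v,h),\ \varphi(\bar v,h),\ \frac{h_+}{16}\Big).$$
The first two components of $\Phi$ are interlaced roundings of $\max\{v_1,v_2\}$ at scale $h$. Since $\Phi$ commutes with the swap of $v_1$ and $v_2$, its iterates have the form
$$\Phi^m(v,h)=\big(\varphi_m(v,h),\ \varphi_m(\bar v,h),\ 16^{-m}h_+\big).$$
For $n\ge0$ let
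$$f_n\triangleq\varphi_{2^n},\quad F_n(v,h)\triangleq\big(f_n(v,h),f_n(\bar v,h)\big),\quad \delta_n\triangleq16^{-2^n},\quad K_n\triangleq\frac{3^{2^n}+1}{2}.$$
Then $K_n\ge2^{2^n}$, and
$$f_{n+1}(v,h)=f_n\big(F_n(v,h),\delta_nh_+\big),\qquad\delta_{n+1}=\delta_n^2. \tag{5}$$

**Lemma 3.1.** *For every $n\ge0$ the following properties hold.*

1) *$f_n$ is a maximum of finitely many functions $\lambda v_1+(1-\lambda)v_2+\beta h_+$ with $\lambda\in[0,1]$ and $\beta\in[0,4]$. Moreover, $f_n(v,h)\ge\max\{v_1,v_2\}$.*

2) *$f_n(v\vee y\mathbf 1,h)\le\max\{f_n(v,h),\,y+13h_+\}$ for every $y\in\mathbb R$.*

3) *If $h>0$ and $f_n(v,h)>f_n(\bar v,h)-16\delta_nh$, then $f_n$ is linear near $(v,h)$.*

4) *The function $a\mapsto f_n((a,0),1)$ has at least $K_n$ affine pieces, and its breakpoints lie in $[-9,9]$.*

**Proof:** We prove the corresponding statements for every $\varphi_m$. Property 1) follows by induction. Indeed, the step from $m$ to $m+1$ takes maxima of convex combinations and adds at most $3\cdot16^{-m}$ to $\beta$, and $\varphi\ge\max\{v_1,v_2\}$.

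Directly from the definition,
$$\varphi(v,h)=v_1+h_+\ \text{ if } v_1-v_2\ge9h_+,\qquad \varphi(v,h)=v_2\ \text{ if } v_2-v_1\ge9h_+. \tag{6}$$
If $\max\{v_1,v_2\}\le y+9h_+$, then 2) follows from 1). Otherwise either $v\vee y\mathbf 1=v$, or only the smaller coordinate is raised and it stays at least $9h_+$ below the larger one. By (6), $\Phi(v,h)$ is then unchanged. This proves 2).

For 3), we show that $\varphi_m$ is locally linear wherever $h>0$ and $\varphi_m(v,h)>\varphi_m(\bar v,h)-16^{1-m}h$. For $h>0$, the kinks of $\varphi$ lie at $v_1-v_2=-9h$ and $v_1-v_2=3h$. At both, $\varphi(v,h)=\varphi(\bar v,h)-h$. This settles $m=1$.

For the step to $m+1$, write $\Phi^m(v,h)=(p,\eta)$. The hypothesis reads $\varphi(p,\eta)>\varphi(\bar p,\eta)-\eta$, so $\varphi$ is linear near $(p,\eta)$. If $|p_1-p_2|<16\eta$, then both components of $p$ are locally linear in $(v,h)$ by induction. Otherwise the larger component is locally linear by induction, and by (6) the smaller one is locally irrelevant. In either case $\varphi_{m+1}$ is locally linear.

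For 4), let $D_m(a)\triangleq16^m[\varphi_m((a,0),1)-\varphi_m((0,a),1)]$. Positive homogeneity and the identity $\varphi(v+y\mathbf 1,h)=\varphi(v,h)+y$ give $D_{m+1}=D_1\circ D_m$. At the points $-16,-3,3,16$, the function $D_1$ takes the values $-16,16,-16,16$. By induction and the intermediate value theorem, $D_m$ alternates between $-16$ and $16$ on some increasing sequence of $3^m+1$ points. So it has at least $3^m-1$ breakpoints.

The two terms of $D_m$ have equally many breakpoints, because $\varphi_m((0,a),1)=a+\varphi_m((-a,0),1)$. Each therefore has at least $(3^m+1)/2$ pieces. By (6), both are affine on $a\ge9$ and on $a\le-9$. $\square$

By 1), $f_n$ is convex, positively homogeneous, nondecreasing and 4-Lipschitz in $h$, and $f_n(v+y\mathbf 1,h)=f_n(v,h)+y$. We use these facts freely. Property 3) is the source of smoothness: each component of $F_n$ has its kinks only where it lies well below the other.

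### 3.2. Set recursion.

Let $\varepsilon_n\triangleq2^{-4n-6}$ and $H_n\triangleq2^{-8n-7}$. Define polyhedra in $\mathbb R^4$ by
$$\Omega_n\triangleq\{(v,h,l):f_n(v,h)\le0,\ \ l+\delta_nh_+\le0,\ \ h\le H_n\},\qquad S_n\triangleq\Omega_n-\varepsilon_n\mathbf 1.$$
Both are *lower sets*, meaning that decreasing any coordinate preserves membership. Also
$$\{b:b\le-\varepsilon_n\mathbf 1\}\subseteq S_n\subseteq\{b:b\le(H_n-\varepsilon_n)\mathbf 1\}. \tag{7}$$

We now express membership in $S_{n+1}$ by four memberships in $S_n$. For $r=(c,s,\eta,\nu)\in\mathbb R^4\times\mathbb R\times\mathbb R\times\mathbb R^2$, put
$$\theta\triangleq\tfrac1{16}\big(\tfrac12-\mathbf 1^Tc+s\big),\qquad(v,h,l)\triangleq c+(16\theta-1)\mathbf 1,\qquad\mu\triangleq\nu-13\eta\mathbf 1,$$
and define affine maps, independent of $n$, by
$$\begin{aligned}
a_1(r)&\triangleq(v-\mu_1\mathbf 1,\ h,\ -\eta)-\theta\mathbf 1,&\qquad a_3(r)&\triangleq(\mu,\ \eta,\ l)-\theta\mathbf 1,\\
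a_2(r)&\triangleq(\bar v-\mu_2\mathbf 1,\ h,\ -\eta)-\theta\mathbf 1,&\qquad a_4(r)&\triangleq-\theta\mathbf 1.
\end{aligned}$$
The maps $a_1,a_2$ test that $(\mu,\eta)$ bounds the inner argument in (5), and $a_3$ tests the outer function. The margin $\theta$ makes the origin strictly feasible, since
$$a_i(0)\le-\tfrac1{32}\mathbf 1<-\varepsilon_n\mathbf 1,\qquad i=1,\dots,4. \tag{8}$$
For $b\in\mathbb R^4$ consider the quadratic program
$$d_n(b)\triangleq\min\{\|r\|^2:\ c\ge\mathbf 1+256b,\ \ a_i(r)\in S_n\text{ for }i=1,\dots,4\}, \tag{9}$$
and let $r_n^*(b)$ be its minimizer.

**Lemma 3.2.** *Problem (9) is feasible if and only if $b\in S_{n+1}$. On $S_{n+1}$ the following properties hold.*

1) *$\|r_n^*(b)\|_\infty<4$, and $r_n^*(b)=0$ whenever $256b\le-\mathbf 1$.*

2) *$d_n$ is convex and differentiable. Both $\nabla d_n$ and $r_n^*$ are Lipschitz, with constants independent of $n$.*

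**Proof:** Put
$$(v^\circ,h^\circ,l^\circ)\triangleq256b+16\varepsilon_n\mathbf 1=256(b+\varepsilon_{n+1}\mathbf 1),$$
$$p\triangleq F_n(v^\circ,h^\circ),\qquad\eta^\circ\triangleq\delta_nh^\circ_+,\qquad\nu^\circ\triangleq(p+13\eta^\circ\mathbf 1)_+.$$
By (5), homogeneity and $256H_{n+1}=H_n$, the condition $b\in S_{n+1}$ is equivalent to
$$f_n(p,\eta^\circ)\le0,\qquad l^\circ+\delta_n\eta^\circ\le0,\qquad h^\circ\le H_n. \tag{10}$$
Note that (10) implies $p\le0$ and $\eta^\circ\le H_n\le1/128$.

*Step 1: necessity.* Let $r$ be feasible and $\tau\triangleq\theta-\varepsilon_n$. From $a_4(r)\in S_n$ we get $\tau\ge0$. The bound on $c$ gives
$$(v,h,l)\ge(v^\circ,h^\circ,l^\circ)+16\tau\mathbf 1. \tag{11}$$
Hence $a_1(r),a_2(r)\in S_n$ imply
$$h^\circ\le H_n,\qquad\eta\ge\eta^\circ-\tau,\qquad\mu\ge p+15\tau\mathbf 1. \tag{12}$$
Since $\Omega_n$ is a lower set, $a_3(r)\in S_n$ now gives $(p+14\tau\mathbf 1,\ \eta^\circ-2\tau,\ l^\circ+15\tau)\in\Omega_n$. Therefore $f_n(p,\eta^\circ)+6\tau\le0$ and $l^\circ+\delta_n\eta^\circ+13\tau\le0$. This proves (10), which we assume from now on.

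*Step 2: a lower bound on the cost.* Consider the smaller problem
$$d_n^0(b)\triangleq\min\{\|c\|^2+s^2:\ c\ge\mathbf 1+256b,\ \theta\ge\varepsilon_n\}. \tag{13}$$
Let $(c^*,s^*)$ be its minimizer, with margin $\theta^*$. The KKT conditions give
$$s^*\ge0,\qquad c^*=(\mathbf 1+256b)\vee(-s^*\mathbf 1),\qquad s^*(\theta^*-\varepsilon_n)=0,$$
and the multiplier of $\theta\ge\varepsilon_n$ is $32s^*$. Thus every $r$ feasible for (9) satisfies
$$\|c\|^2+s^2\ge d_n^0(b)+32s^*\tau.$$
By (12) it also satisfies $\eta^2\ge(\eta^\circ)^2-2\eta^\circ\tau$ and $\nu=\mu+13\eta\mathbf 1\ge p+13\eta^\circ\mathbf 1$. The latter gives $\|\nu\|\ge\|\nu^\circ\|$.

We claim that $s^*\ge\eta^\circ$. This is clear if $\eta^\circ=0$. Otherwise $h^\circ>0$, so $c_3^*>1-16\varepsilon_n$ and
$$s^*\ge\mathbf 1^Tc^*+16\varepsilon_n-\tfrac12>\tfrac12-3s^*.$$
Then $s^*>1/8>\eta^\circ$. Adding the three cost estimates yields
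$$\|r\|^2\ge d_n^0(b)+(\eta^\circ)^2+\|\nu^\circ\|^2. \tag{14}$$

*Step 3: the bound is attained.* We show that $r^*\triangleq(c^*,s^*,\eta^\circ,\nu^\circ)$ is feasible. At this point $\mu=p\vee(-13\eta^\circ\mathbf 1)$.

Suppose first that $\theta^*>\varepsilon_n$. Then $s^*=0$ and $c^*\ge0$, so $(v,h,l)=c^*-(\frac12+\mathbf 1^Tc^*)\mathbf 1<0$. Inequality (11) uses only the bound on $c$, and it gives $h^\circ<0$. Hence $\eta^\circ=0$ and $\mu=0$. All four vectors $a_i(r^*)$ are at most $-\theta^*\mathbf 1$, so they lie in $S_n$ by (7).

Suppose next that $\theta^*=\varepsilon_n$. Then $a_4(r^*)\in S_n$, and
$$(v,h,l)=(v^\circ,h^\circ,l^\circ)\vee y\mathbf 1,\qquad y\triangleq-s^*-1+16\varepsilon_n\le-\tfrac34.$$
In particular $h_+=h^\circ_+\le H_n$ and $y+13h_+\le-13\eta^\circ$. Property 2) of Lemma 3.1 gives $F_n(v,h)\le\mu$, so $a_1(r^*),a_2(r^*)\in S_n$. The same property gives
$$f_n(\mu,\eta^\circ)\le\max\{f_n(p,\eta^\circ),0\}=0.$$
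Moreover $l+\delta_n\eta^\circ=\max\{l^\circ,y\}+\delta_n\eta^\circ\le0$ and $\eta^\circ\le H_n$. Hence $a_3(r^*)\in S_n$.

Thus (9) is feasible, $r_n^*(b)=r^*$, and $d_n(b)$ equals the right side of (14).

By (7), $b\le0$, so $-s^*\mathbf 1\le c^*\le\mathbf 1$. Either $s^*=0$ or $s^*=\mathbf 1^Tc^*+16\varepsilon_n-\frac12<4$. Also $0\le\nu^\circ\le13\eta^\circ\mathbf 1$. This proves the bound in 1). The other assertion in 1) follows from (8).

*Step 4: smoothness.* The function $d_n$ is convex because (9) is jointly convex in $(b,r)$. The feasible set of (13) is a translate of the fixed cone $\{c\ge0,\ s\ge\mathbf 1^Tc\}$. The translation is affine in $b$, with linear part independent of $n$. The projection onto a closed convex set and the gradient of the squared distance to it are Lipschitz. Hence $(c^*,s^*)$ and $\nabla d_n^0$ are uniformly Lipschitz. So are $\eta^\circ$, $\nu^\circ$ and the gradient of $(\eta^\circ)^2$.

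It remains to treat $(\nu_j^\circ)^2=g_+^2$, where $g\triangleq p_j+13\eta^\circ$. The function $g$ is piecewise affine in $b$, with slopes bounded independently of $n$. Suppose that $g(b)>0$ at some $b\in S_{n+1}$. Since $p\le0$, we have $h^\circ>0$ and
$$p_j>-13\delta_nh^\circ>p_{3-j}-16\delta_nh^\circ.$$
By property 3) of Lemma 3.1, $g$ is affine near $b$. Consequently $g_+^2$ is differentiable at every point of $S_{n+1}$, with gradient $2g\nabla g$ where $g>0$ and zero elsewhere. Along any segment in $S_{n+1}$, this gradient is continuous and piecewise affine with uniformly bounded slopes. It is therefore uniformly Lipschitz. $\square$

**Remark 1.** A cost that depended on $p$ everywhere would in general inherit its kinks. Measuring $\mu$ from $-13\eta\mathbf 1$ makes the cost depend on $p_j$ only where $p_j$ is affine. Property 2) of Lemma 3.1 ensures that this choice loses no feasible points.

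### 3.3. Plant and value functions.

Let $z=(r,\zeta)\in\mathbb R^8\times\mathbb R^3$. Regard $a_1,\dots,a_4$ as functions of $z$, and add
$$a_5(z)\triangleq\Big(\zeta_2-1+\frac{\zeta_1-1}4,\ \ \zeta_2-1-\frac{\zeta_1-1}4,\ \ \zeta_3-1,\ \ -1\Big).$$
Let $Y_n\triangleq\{\zeta:a_5(z)\in S_n\}$. By (7), the cube $\|\zeta\|_\infty\le\frac12$ lies in the interior of every $Y_n$.

The state is
$$x=(z,\omega,z^-,\omega^-,\xi)\in\mathbb R^{11}\times\mathbb R^5\times\mathbb R^{11}\times\mathbb R^5\times\mathbb R^3=\mathbb R^{35},$$
and the control is $u\in\mathbb R^{11}$. We take $Q=I$, $R=I$, $B^w=I$ and
$$\hat x=(z',\,0,\,z,\,\omega,\,0),\qquad z'=(r',\zeta')\triangleq u+(0,\xi). \tag{15}$$

For $i=1,\dots,5$, let
$$b_i(z,\omega)\triangleq a_i(z)-6000(1-\omega_i)\mathbf 1.$$
In the maximum norm, each $a_i$ is 21-Lipschitz and $\|a_i(0)\|_\infty\le2$. Hence
$$b_i(z,\omega)\le-\mathbf 1\qquad\text{if }\|z\|_\infty\le71\text{ and }\omega_i\le\tfrac34. \tag{16}$$

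The constraint sets are defined as follows.

- $\mathcal U\triangleq\{u:\|u\|_\infty\le140\}$.
- $\mathcal W$ is the convex hull of the cube $\|w\|_\infty\le\frac14$ and the five coordinate unit vectors of the $\omega$-block.
- $\mathcal X$ is given by
$$\|(z,\omega,\xi)\|_\infty\le70,\qquad\|(z^-,\omega^-)\|_\infty\le71,\qquad\omega_i+\omega_j\le\tfrac32\quad(i\ne j),$$
together with a loosened form of the inequalities $c\ge\mathbf 1+256\,b_i(z^-,\omega^-)$, $i=1,\dots,5$. Here $c$ is the first block of $z$. Each scalar inequality $g^Tx\le g_0$ among these is loosened to $g^Tx\le g_0+\max_{w\in\mathcal W}g^Tw$.
- $\mathcal X_f\triangleq\{x\in T_0:\|\xi\|_\infty\le\frac12\}$, where
$$T_n\triangleq\{x\in\mathcal X:b_i(z,\omega)\in S_n\text{ for }i=1,\dots,5\}.$$

These four sets are rational polytopes and do not depend on $N$ or $\gamma$. By (7) and (16), they contain the origin in their interiors. Informally, the disturbance selects one of the five vectors $a_i(z)$ by setting $\omega_i=1$, and the controller must then solve (9) for that vector.

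Finally, for $\gamma\ge30$ put
$$\rho\triangleq1+\frac{\gamma^2}{\gamma^2-1},\qquad\kappa\triangleq1+\frac{\rho\gamma^2}{\gamma^2-\rho},\qquad P\triangleq\operatorname{diag}\big(\rho I_{16},\ I_{16},\ (2-\kappa^{-1})I_3\big).$$
Then $3<\kappa<4$ and $I\preceq P\preceq3I$.

**Theorem 3.3.** *There are constants $\gamma_0$ and $\Lambda$ such that, for every $\gamma\ge\gamma_0$ and $N\ge1$, this plant satisfies Assumptions 1–3. For $0\le t<N$ and $n=N-1-t$, we have $\mathcal X_t=T_{n+1}$ and*
$$J_t^*(x)=\tfrac12\|x\|_P^2+\frac\kappa2\Big[\sum_{i=1}^5d_n\big(b_i(z,\omega)\big)+\operatorname{dist}^2(\xi/\kappa,Y_n)\Big], \tag{17}$$
$$u_t^*(x)=\Big(\sum_{i=1}^5r_n^*\big(b_i(z,\omega)\big),\ \ \Pi_{Y_n}(\xi/\kappa)-\xi\Big). \tag{18}$$
*Both $\nabla J_t^*$ and $u_t^*$ are $\Lambda$-Lipschitz on $\mathcal X_t$.*

**Proof:** *Feasible sets.* Adding $w\in\mathcal W$ to the state increases $b_i$ by at most $6000\cdot\mathbf 1$, with equality at the $i$th unit vector of the $\omega$-block. As $S_n$ is a lower set, the condition $b_i\in S_n$ holds after every such disturbance exactly when
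$$a_i(z)+6000\,\omega_i\mathbf 1\in S_n. \tag{19}$$
Let $x\in\mathcal X$. The vector $\hat x$ in (15) therefore lies in $T_n\ominus\mathcal W$ if and only if
$$\|z'\|_\infty\le69.75,\qquad c'\ge\mathbf 1+256\,b_i(z,\omega),\qquad a_i(z')\in S_n\qquad(i=1,\dots,5), \tag{20}$$
where $c'$ is the first block of $z'$. The remaining inequalities hold strictly. For $n=0$, the same conditions describe $\hat x\in\mathcal X_f\ominus\mathcal W$. They also imply $u\in\operatorname{int}\mathcal U$.

Choose $j$ with $\omega_j$ maximal. For $i\ne j$ we have $\omega_i\le\frac34$. By (16), $b_i(z,\omega)\in S_{n+1}$ and $r_n^*(b_i(z,\omega))=0$ for these $i$, and the corresponding lower bounds on $c'$ are at most $-255$.

By Lemma 3.2, (20) is thus solvable exactly when $b_j(z,\omega)\in S_{n+1}$, that is, when $x\in T_{n+1}$. In that case the feasible $r'$ of least norm is $r_n^*(b_j(z,\omega))$. Backward induction gives $\mathcal X_t=T_{N-t}$ for $t<N$.

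*Value functions.* By Lemma 3.2, the right side of (17) is convex on $T_{n+1}$. Its gradient and the right side of (18) have a Lipschitz constant $\Lambda\ge3$ independent of $n$ and of $\gamma\ge30$. Choose $\gamma_0\ge30$ with $\gamma_0^2>\Lambda$.

Assume that $t+1=N$ or that (17) holds at stage $t+1$. The expression maximized in (2a) is then strictly concave in $w$, because $\gamma^2>\Lambda$. It is strictly convex in $u$, because $R=I$. This is Assumption 1 at stage $t$.

For feasible $(x,u)$ let
$$w^\circ\triangleq(\gamma^2I-P)^{-1}P\hat x.$$
Then $\|w^\circ\|_\infty\le210/897<\frac14$, so $w^\circ\in\operatorname{int}\mathcal W$. The $\omega$- and $\xi$-blocks of $\hat x+w^\circ$ vanish. By (16) and Lemma 3.2, $J_{t+1}^*$ coincides with $\frac12\|\cdot\|_P^2$ near this point. Hence $w^\circ$ is stationary, and by concavity it is the maximizer. Substitution gives
$$\begin{aligned}
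2J_t(x,u)&=\|x\|^2+\|z'-(0,\xi)\|^2+(\kappa-1)\|z'\|^2+(\rho-1)\|(z,\omega)\|^2\\
&=\|x\|_P^2+\kappa\big(\|r'\|^2+\|\zeta'-\xi/\kappa\|^2\big).
\end{aligned} \tag{21}$$

The minimization over (20) separates into one over $r'$, solved above, and one over $\zeta'$. Since $0\in Y_n$, we have $\|\Pi_{Y_n}(\xi/\kappa)\|\le\|\xi\|/3<41$. So the box in (20) is inactive, and (17) and (18) follow.

*Assumptions 2 and 3.* The matrix $A$ is nilpotent, $Q=I$, and $B^u$ has full column rank. This gives stabilizability, detectability and the absence of zeros.

Without constraints, (21) shows that $P$ is a fixed point of the Riccati recursion, with laws $z'=(0,\xi/\kappa)$ and $w=w^\circ$. The closed loop is nilpotent both with $w=w^\circ$ and with $w=0$. Hence $P$ is the stabilizing solution, and Assumption 2 holds.

If $x\in\mathcal X_f$, then $256\,b_i(z,\omega)\le-2\cdot\mathbf 1$ by (7), and $\xi/\kappa\in Y_0$. Together with (8), this shows that $z'=(0,\xi/\kappa)$ satisfies (20) with $n=0$. Assumption 3 follows. $\square$

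**Remark 2.** For $B^w=I$, smoothness is forced by Assumption 1. The function $w\mapsto J_{t+1}^*(\hat x+w)$ is convex and becomes concave after subtraction of a quadratic, so it is differentiable on $\operatorname{int}\mathcal W$. This is why a construction of complicated sets $\mathcal X_t$ alone would not suffice.

## 4. Computational complexity.

In Theorems 4.1 and 4.2, the plant is that of Section 3.3, with any fixed $\gamma\ge\gamma_0$.

**Theorem 4.1.** *There is a nonempty open set $\mathcal O$, independent of $N$, with the following properties for every $N\ge1$. Each $x\in\mathcal O$ lies in $\mathcal X_0$, and every optimal active set on the segment from $0$ to $x$ has degeneracy degree zero. In exact arithmetic, the cold-started solver needs at least*
$$K_{N-1}=\frac{3^{2^{N-1}}+1}2\ \ge\ 2^{2^{N-1}}$$
*iterations to reach $x$.*

**Proof:** Put $n=N-1$.

*Step 1: reduction to a projection.* Call $x\in\mathcal X$ *quiet* if $\omega\le\frac34\mathbf 1$. By (16), a quiet state lies in every $T_m$. By (18), its optimal control gives $r'=0$ and $\zeta'=\Pi_{Y_n}(\xi/\kappa)$.

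The proof of Theorem 3.3 and (8) show that all constraints at stage 0 are then inactive, except possibly the rows of $E_0$ that come from (19) with $i=5$. All later states of the optimal trajectory have $\omega=0$ and $\xi=0$, so no constraint is active at a later stage. The Riccati matrices of these stages equal $P$, and the KKT conditions reduce to those of the projection onto $Y_n$. In particular, the degeneracy degree is zero whenever the active rows have linearly independent gradients with respect to $\zeta'$.

Let $\mathcal O$ consist of the states with
$$\|(z,\omega,z^-,\omega^-)\|_\infty<\tfrac14,\qquad\tilde\xi\triangleq\xi/\kappa\in(2,\,2.1)\times(3,\,3.1)\times(15,\,16).$$
For $x\in\mathcal O$ and $\alpha\in[0,1]$, the state $\alpha x$ lies in $\mathcal X$ by (16), and it is quiet. It remains to follow $\Pi_{Y_n}(\alpha\tilde\xi)$.

*Step 2: the polygon.* Let $g(a,h)\triangleq f_n((a/4,-a/4),h)$ and $\zeta_3^*\triangleq1-\varepsilon_n+H_n<1$. Then
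$$Y_n=\{\zeta:\ \zeta_2-1+\varepsilon_n+g(\zeta_1-1,\ \zeta_3-1+\varepsilon_n)\le0,\ \ \zeta_3\le\zeta_3^*\}, \tag{22}$$
since the remaining condition in $\Omega_n$ holds strictly. The section at height $\zeta_3^*$ is the unbounded polygon $C\triangleq\{G\le0\}$, where
$$G(\zeta_1,\zeta_2)\triangleq\zeta_2-1+\varepsilon_n+g(\zeta_1-1,H_n).$$
By Lemma 3.1, $C$ has at least $K_n$ edges, and its vertices satisfy $|\zeta_1-1|\le18H_n<\frac14$. All subgradients of $g$ lie in $[-\frac14,\frac14]\times[0,4]$, and
$$|a|/4\le g(a,H_n)\le|a|/4+4H_n.$$

*Step 3: the path.* Let $\pi(\alpha)\triangleq\Pi_C(\alpha\tilde\xi_1,\alpha\tilde\xi_2)$. The origin is interior to $C$, and the ray leaves $C$ at a parameter $\alpha_0$ with $\alpha_0\tilde\xi_2\le1$. Thus $\alpha_0<\frac13$ and $\pi_1(\alpha_0)<0.7$.

For $\alpha<\alpha_0$, monotonicity of $g$ in $h$ gives
$$\Pi_{Y_n}(\alpha\tilde\xi)=\big(\alpha\tilde\xi_1,\ \alpha\tilde\xi_2,\ \min\{\alpha\tilde\xi_3,\zeta_3^*\}\big),$$
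and only the bound on $\zeta_3$ can be active.

For $\alpha\ge\alpha_0$ we have $G(\pi(\alpha))=0$ and
$$(\alpha\tilde\xi_1,\alpha\tilde\xi_2)=\pi(\alpha)+\lambda(g_1,1)$$
for some $\lambda\ge0$ and $(g_1,g_2)\in\partial g(\pi_1(\alpha)-1,H_n)$. Here $\lambda>0$ if $\alpha>\alpha_0$. The subgradient inequality and $\varepsilon_n+4H_n\le3/64$ give
$$\lambda\le G(\alpha\tilde\xi_1,\alpha\tilde\xi_2)\le3.1\alpha-1+\frac3{64}+\frac{2.1\alpha+1}4<3.625\alpha-0.7. \tag{23}$$
Hence $\alpha\tilde\xi_3-\lambda g_2\ge15\alpha-4\lambda>1>\zeta_3^*$. The point $(\pi(\alpha),\zeta_3^*)$ therefore satisfies the KKT conditions for projecting $\alpha\tilde\xi$ onto (22), with a positive multiplier on $\zeta_3\le\zeta_3^*$.

The function $g$ is positively homogeneous in two variables. Near a point with $h=H_n>0$, it is thus either linear or the maximum of two linear functions with different slopes in $a$. The active gradients are $(0,0,1)$ and either one vector $(g_1,1,g_2)$ or two such vectors with different $g_1$. They are linearly independent, so the degeneracy degree is zero along the whole segment.

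*Step 4: counting.* By (23), $\pi_1(1)>2-\frac34=\frac54$. The continuous path $\pi$ thus runs along $\partial C$ from the left of all vertices to the right of all vertices. For each edge there is an $\alpha\in(\alpha_0,1]$ with $\pi(\alpha)$ in its relative interior.

At this $\alpha$ the multipliers are unique. The row of that edge has a positive multiplier, and the rows of the other edges are inactive. Any active set whose critical region contains $\alpha x$ must contain that row and no row of another edge. Covering the segment therefore takes at least $K_n$ different active sets. $\square$

**Remark 3.** A warm start can be equally slow. Let $x_0\in\mathcal O$, apply $u_0^*(x_0)$, and let the disturbance be zero. The next state $x_1$ is quiet and has $\xi=0$. The search from $x_0$ to $x_1$ traverses the same projections in reverse order.

The operation count in [8, Section 4] does not involve the number of rows of $E_t$. The next result shows that this number matters, and that off-line work cannot remove its effect.

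By an *algebraic computation tree* we mean a finite program, chosen separately for each $N$, which applies $+,-,\times,\div$ to the state and to arbitrary real constants, and branches on two-way comparisons. Its size and the cost of finding it are unrestricted. The model includes explicit control laws stored in binary search trees.

**Theorem 4.2.** *The matrix $E_t$ has at least $K_{N-1-t}$ rows. Any algebraic computation tree that returns the cold-start step length $\alpha^{(0)}$ in (4) exactly, for all $x\in\mathcal X_0$, makes at least $2^{N-1}$ comparisons on some state. The same holds for a tree that returns $u_0^*(x)$.*

**Proof:** Let $n=N-1-t$. In (22), each edge of $C$ determines a different facet of $Y_n$, and this facet has a relative interior point in $(0,2)^3$. Setting all coordinates except $\zeta$ to zero in $\mathcal X_{t+1}\ominus\mathcal W$ gives $Y_n\cap\{\|\zeta\|_\infty\le69.75\}$. This proves the bound on the rows.

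Now let $t=0$, and take one of these facets, lying in the plane $a^T\zeta=1$. Consider states with $\|(z,\omega,z^-,\omega^-)\|_\infty<\frac14$ for which $\xi/\kappa$ lies outside $Y_n$ and close to the chosen relative interior point. They form a nonempty open set of quiet states. On this set,
$$\alpha^{(0)}=\frac\kappa{a^T\xi},\qquad u_0^*(x)=\big(0,\ \Pi_{\{a^T\zeta=1\}}(\xi/\kappa)-\xi\big).$$
In both cases, different facets give different rational functions.

A tree making at most $D$ comparisons has at most $2^D$ reachable leaves, each returning a rational function of $x$. For each of the open sets above, some leaf is reached on a subset of positive measure. The output of that leaf is then identically the displayed function. Hence $2^D\ge K_{N-1}\ge2^{2^{N-1}}$. $\square$

We finish by showing that the order of growth in Theorem 4.1 cannot be exceeded.

**Theorem 4.3.** *Fix any plant as in Section 2 satisfying Assumptions 1–3, and let $q\ge2$ be the number of vertices of $\mathcal W$. Then $E_t$ has at most $2^{O(q^{N-t})}$ rows. A run of the solver that does not revisit an active set has at most $2^{O(q^N)}$ iterations. The implied constants depend only on the plant.*

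**Proof:** By convexity, it suffices to impose the constraint in (2b) at the vertices of $\mathcal W$. As in [12], $\mathcal X_t$ is therefore a projection of a scenario tree polytope with $O(q^{N-t})$ inequalities. A polytope with $L$ inequalities has at most $2^L$ faces, and distinct facets of its projection have distinct faces as preimages. This bounds the number $L_t$ of rows of $E_t$.

A non-degenerate active set contains at most $n_x$ rows of each $E_t$, where $n_x$ is the state dimension. The number of such sets is at most
$$2^{O(N)}\prod_{t=0}^{N-1}(1+L_t)^{n_x}=2^{O(q^N)}.$$
No two consecutive iterations are degenerate, so the result follows. $\square$

The restriction to runs without repetition is the one on which the termination argument in [8] rests. Table 1 collects the bounds.

**Table 1.** Worst-case growth for a fixed plant

| Quantity | Lower bound | Upper bound |
|---|---|---|
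| Rows of $E_0$ | $2^{2^{N-1}}$ | $2^{2^{O(N)}}$ |
| Iterations, without repeated active sets | $2^{2^{N-1}}$ | $2^{2^{O(N)}}$ |

**Remark 4.** The second exponential needs both state constraints and disturbances. The input-constrained problem of [3], and a nominal problem written as one quadratic program, have $O(N)$ inequalities and hence at most $2^{O(N)}$ active sets.

## 5. Numerical illustration.

For $x\in\mathcal O$, the optimal control can also be found without path following. By (18), it suffices to project $\xi/\kappa$ onto $Y_{N-1}$. Repeated use of Lemma 3.2 describes this set by a four-branch tree of linear constraints, with one copy of $r\in\mathbb R^8$ at each internal node. The projection is thus one convex quadratic program with $3+8(4^{N-1}-1)/3$ variables and $O(4^N)$ inequalities.

Table 2 compares this size with the bound of Theorem 4.1. The entries are evaluations of the two formulas and do not come from simulation.

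**Table 2.** Tree formulation versus active set solver

| $N$ | Variables in the tree program | Solver iterations, at least |
|---|---|---|
| 3 | 43 | 41 |
| 4 | 171 | 3,281 |
| 5 | 683 | 21,523,361 |
| 6 | 2,731 | $9\times10^{14}$ |
| 7 | 10,923 | $10^{30}$ |

On this plant, the iteration count exceeds every polynomial in the size of the scenario tree that the solver is designed to avoid.

## 6. Conclusion.

We have shown that the active set solver for state-constrained $H_\infty$ control can need doubly exponentially many iterations in the horizon, and that no faster growth is possible unless active sets are revisited. The lower bound holds for one plant and one attenuation level, with uniformly smooth value functions and no degeneracy along the search path. For the same plant, an exact line search needs exponentially many comparisons in the algebraic computation tree model.

These bounds do not apply to approximate solvers. Indeed, by (7), the sets $S_n$ are exponentially close to translated orthants. The plant is also specially designed, so nothing is claimed about typical data. A polynomial worst-case guarantee in this model must either allow approximation or rest on more than stagewise concavity and smoothness.
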